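# The Limit of Grid Refinement in Time-Constrained Control of Multi-Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-affine system can be made to satisfy a temporal logic formula before a deadline by solving a game on a rectangular grid. The moves are controllers to sets of exit facets, weighted by exit time bounds. We ask what this method certifies when the grid is chosen as well as possible. For rational data, the best certified time is upper semicomputable. We show that its excess over the true minimum time can be any upper semicomputable function from $(0,1)^k$ to $[0,\beta]\cup\{\infty\}$. The function is realized by a linear system of higher dimension, with a reach-avoid task for which a constant input is time optimal. It follows that the existence of a grid meeting the deadline is undecidable, and that the optimal certified volumes in $[0,1]$ are exactly the lower semicomputable numbers. The construction is not robust: if the controllers have slack, an explicit number of thresholds suffices to keep the time bound finite.

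## 1. Introduction

Finite abstractions turn temporal logic control problems into games on graphs. A winning strategy yields a correct controller, but a lost game says little, since the partition may have been badly chosen. The usual response is to refine the partition and try again.

We study multi-affine systems with a constant control distribution. For these systems, linear inequalities at the vertices of a rectangle guarantee that all trajectories leave it through a given facet (Belta and Habets, 2006) or set of facets (Habets et al., 2006). Aydin Gol and Belta (2012) attached exit time bounds to such controllers and used them to enforce syntactically co-safe LTL (scLTL) formulas within a deadline. They observed that a new threshold can raise or lower the certified time. Having no formula for the effect of the thresholds, they searched for them by particle swarm optimization.

Here we ask what that search is trying to reach. *If the thresholds are optimized without any limit on their number, how far does the certified time remain from the true minimum time?* Our answer is that the gap can be prescribed. Take any upper semicomputable $\tau:(0,1)^k\to[0,\beta]\cup\{\infty\}$, and fix the robustness parameter of the method at a rational value in $[0,1]$. We build a linear system and a reach-avoid task such that, inside a full-dimensional cube of initial states,
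$$\text{best certified time}=\text{true minimum time}+\tau(x_1,\dots,x_k).$$
The true minimum time is an affine function, so the abstraction alone is responsible for $\tau$. Semicomputability cannot be dropped from the hypothesis. The dimension of the system depends on $\tau$ and is not small.

Refinement for multi-affine systems was also studied by Kloetzer and Belta (2006). For abstractions of discrete-time systems, Reissig and Rungger (2019) proved convergence to the value function, and Liu (2017) proved completeness up to a robustness margin. Gracia and Lahijanian (2026) showed that some stochastic abstractions are asymptotically optimal and others are not. We describe which limits occur for an abstraction that is not.

Reachability is undecidable for several hybrid models, even in bounded time (Brihaye et al., 2011) or with constant rates among polyhedral obstacles (Krishna et al., 2017). In those results the control problem itself is hard, whereas ours is trivial. The closest results we know are the undecidability of the existence of semilinear invariants (Fijalkow et al., 2025) and of polyhedral invariants (Monniaux, 2026). They concern discrete programs and a yes-or-no question. We treat a single linear differential equation and prescribe an entire function. We borrow the simulation of counter machines (Minsky, 1967), and we let the opponent punish a faulty simulation, as is done for weighted timed games (Brihaye et al., 2005).

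Sec. 2 recalls the abstraction and Sec. 3 states the problem. Sec. 4 constructs the system and describes its facet controllers. The main theorem is proved in Sec. 5. Its consequences for refinement are drawn in Sec. 6 and illustrated in Sec. 7, and Sec. 8 concludes.

## 2. Preliminaries

### 2.1 Grids and weighted abstractions

An *instance* consists of the following data, all rational:

- a system $\dot x=h(x)+Bu$, with $h$ multi-affine, $x$ in a rectangle $X\subset\mathbb R^N$, and $u$ in a polytope $U$;
- regions $[\pi_i]$ with disjoint interiors that cover $X$, each given as a finite list of rectangles;
- an scLTL formula $\Phi$ over the $\pi_i$, without the next operator;
- a robustness parameter $\epsilon\ge0$.

A *grid* $G$ is a finite set of real thresholds on each axis. It must contain the corner coordinates of $X$ and of the listed rectangles, which we call *mandatory*. A *direction* is a vector $d=\pm e_i$, also written $\pm x_i$. It names a facet of each cell $q$, and $q+d$ is the cell across that facet.

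**Definition 1.** A *move* at $q$ consists of an *exit set* $\mathcal E$ of directions, a *timing direction* $d^*\in\mathcal E$, and an input $u_v\in U$ for each vertex $v$ of $q$. The cell $q+d$ must exist for each $d\in\mathcal E$, and
$$d^\top(h(v)+Bu_v)\le-\epsilon\quad\text{if $d\notin\mathcal E$ and $v$ lies on facet $d$},\tag{1}$$
$$d^{*\top}(h(v)+Bu_v)>0\quad\text{for all } v.\tag{2}$$
Let $\Delta$ be the width of $q$ along $d^*$. Let $\sigma$ and $\bar\sigma$ be the least values of the left side of (2) on the facets $d^*$ and $-d^*$. The *weight* of the move is
$$\int_0^1\frac{\Delta\,dt}{t\sigma+(1-t)\bar\sigma}.\tag{3}$$

For $\sigma\ne\bar\sigma$, (3) equals $\Delta\ln(\sigma/\bar\sigma)/(\sigma-\bar\sigma)$, the exit time bound of Aydin Gol and Belta (2012). It is continuous, decreasing in both speeds, and at least $\Delta/\max(\sigma,\bar\sigma)$.

Let $\mathcal A$ be the minimal deterministic automaton accepting the finite words all of whose continuations satisfy $\Phi$. In each step of a *play*, the controller picks a move and an adversary picks $d\in\mathcal E$. The play passes to $q+d$, and $\mathcal A$ reads the label of $q$. The play ends when $\mathcal A$ accepts.

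A strategy is *winning* if all its plays end in this way. The cost $J_G(q)$ is the least worst-case total weight of a winning strategy from $q$, or $\infty$ if there is none. This is the cost computed by Algorithm 1 of Aydin Gol and Belta (2012). When finite, it is attained by a strategy that depends only on the cell and the state of $\mathcal A$.

### 2.2 Semicomputability

A function $\tau$ with values in $[0,\infty]$ is *upper semicomputable* if $\{(\xi,r): r>\tau(\xi)\}$ is the union of a recursively enumerable family of open rational boxes. A real number is *lower semicomputable* if the rationals below it are recursively enumerable. We use the decidability of the first-order theory of the real field (Tarski, 1951). Throughout, $\|\cdot\|$ is the maximum norm or its operator norm.

## 3. Problem formulation

Let $T_{\min}(x)$ be the infimum of the times in which trajectories from $x$ satisfy $\Phi$ while remaining in $X$. For a deadline $T$, let $\mathbb X_0(G,T)$ be the union of the cells with $J_G(q)<T$. The *best certified time* and the *optimal certified volume* are
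$$T^*(x)=\inf\{J_G(q): q\text{ is a cell of a grid }G,\ x\in\operatorname{int}q\},$$
$$V^*(T)=\sup_G\operatorname{vol}\mathbb X_0(G,T).$$

**Problem 1.** Which gaps $T^*-T_{\min}$ and which volumes $V^*(T)$ occur? Can one decide whether some grid certifies a given initial state?

Our approach has two parts. First, we make the controller move a coordinate $r$ away from the target, and then trace with its cells a computation proving $r>\tau(\xi)$. Bringing $r$ back costs $r$ units of time. Second, we make the computation almost free, using the freedom to choose the timing direction.

**Remark 1.** The second effect is visible in the plane. Let $\dot x_1=\dot x_2=1$, with target $\{x_1\ge1\}\cup\{x_2\ge10\}$, and start near the origin. On square cells of side $1/n$, the adversary can force about $11n$ steps of weight $1/n$, so the cost tends to $11$. On cells of size $n^{-2}\times n^{-1}$, it can force about $n^2+10n$ steps of weight $n^{-2}$, so the cost tends to $1$. The finely divided coordinate acts as a stopwatch, and motion in the other coordinate costs nothing in the limit.

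## 4. Facet Reachability Problems

In this section and the next, we fix positive integers $k,\beta$, a rational $\epsilon\in[0,1]$, and an upper semicomputable $\tau:(0,1)^k\to[0,\beta]\cup\{\infty\}$. We encode $\tau$ by affine inequalities, build a system from them, and describe its moves.

### 4.1 Programs and registers

A *program* has locations $2,\dots,\Lambda$ and finitely many edges $(i,\gamma,M,j)$, with $\gamma$ a rational vector and $M$ a rational matrix. Such an edge leads from the configuration $(i,w)$ to $(j,Mw)$, provided $\gamma^\top w>0$. The initial configuration for the input $(\xi,r)$ is
$$\iota(\xi,r)=\big(2,(1,\xi,r,0,\dots,0)\big).$$

**Proposition 1.** There is a program, with $\|\gamma\|_1\le1$ and $\|M\|\le1$ on every edge, in which location $\Lambda$ is reachable from $\iota(\xi,r)$ if and only if $r>\tau(\xi)$. In that case some infinite run has only nonnegative vectors and eventually stays in $\Lambda$.

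**Proof:** Keep $w_1=1$. Increments and decrements of a counter $w_i$ are then linear maps. The two outcomes of a zero test are the guards $w_1-2w_i>0$ and $2w_i-w_1>0$. An unconditional edge has guard $w_1>0$. Programs can therefore run counter machines, and so compute every partial recursive function (Minsky, 1967).

The program guesses an index and computes the corresponding box in the enumeration of $\{r>\tau(\xi)\}$. It writes the sides of the box as $(n_i/n_0,\,n_i'/n_0)$ with nonnegative integers. For each entry $\zeta_i$ of $(\xi,r)$, it forms $n_0\zeta_i$ by repeated addition and tests $n_i<n_0\zeta_i<n_i'$. If all tests succeed, it enters $\Lambda$ and loops there. For nonnegative input, all entries stay nonnegative.

Finally, divide each $\gamma$ and $M$ by a large integer. This multiplies the vectors of a run by positive numbers, which affects no guard. ∎

A *register* is a vector $a=(\lambda,\hat w,\delta)$ with scalar $\lambda$ and $\delta$. It *covers* the configuration $(i,w)$ if $|\lambda-i|<\frac12$ and $\|\hat w-w\|<\delta$. The predicate $\mathrm{Step}(a,a')$ holds if $a'$ covers $\iota(\xi,r)$, or if for some edge $(i,\gamma,M,j)$
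$$|\lambda-i|<\tfrac12,\quad|\lambda'-j|<\tfrac12,\quad\gamma^\top\hat w>\delta,\quad\|\hat w'-M\hat w\|<\delta'-\delta.\tag{4}$$
This is interval arithmetic. By the norm bounds, if $a$ covers a configuration and (4) holds, then the edge is enabled there and $a'$ covers the successor.

We use three registers $a_0,a_1,a_2$, three clock coordinates $c_0,c_1,c_2$, and a scalar $g$. Indices are taken modulo $6$, with
$$a_{s+3}=-a_s,\qquad c_{s+3}=-c_s,$$
as in a Johnson counter. Let $y=(\xi,r,g,c_0,c_1,c_2,a_0,a_1,a_2)$, and let $\lambda_s$ be the first entry of $a_s$. Call $y$ *accepting* if $\lambda_0,\lambda_1,\lambda_2>\Lambda-\frac12$. Let $I$ be the set of $y$ that are accepting or satisfy, for some $s$,
$$g<1,\quad c_{s+1}>4,\quad c_{s+2}>4,\quad\big(c_s>4\ \text{ or }\ \mathrm{Step}(a_{s-1},a_s)\big).\tag{5}$$

The set $I$ is defined by conjunctions and disjunctions of strict affine inequalities. Its conjunctive normal form gives nonconstant rational affine functions $\ell_1,\dots,\ell_m$ and a family $\mathcal C$ of nonempty index sets such that
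$$y\in I\iff\text{every } C\in\mathcal C\text{ contains a } j\text{ with }\ell_j(y)<0.\tag{6}$$

### 4.2 The system and its moves

The state is $x=(y,\omega,p_1,\dots,p_m,z_0,\dots,z_5)$. The coordinate $\omega$ is the stopwatch. The $p_j$ let the adversary punish any departure from $I$, and the $z_s$ restrict the order in which coordinates change. Put
$$L=18(m+2),\qquad H=3(L+\beta+1),\qquad K=\Lambda+\beta+2.$$
The rectangles $X$ and $[\pi_0]$ are as follows, with $Z$ chosen below.

| Coordinates | Range in $X$ | Range in $[\pi_0]$ |
|---|---|---|
| $\xi_i$ | $[0,1]$ | $[0,1]$ |
| $c_0,c_1,c_2$ | $[-5,5]$ | $[4,5]$ |
| $r$ | $[-1,\beta+1]$ | $[-1,0]$ |
| entries of $a_0,a_1,a_2$ | $[-K,K]$ | $[-1,0]$ |
| $g,\omega$ | $[-1,L+1]$ | $[-1,0]$ |
| $p_j$ | $[-1,H+1]$ | $[-1,0]$ |
| $z_s$ | $[-1,Z]$ | $[-1,0]$ |

Scale the $\ell_j$ so that $|\ell_j|\le1$ on $X$. Define
$$\phi_s=c_s+c_{s+1}+c_{s+2},\qquad\kappa=\frac{g+\omega+\sum_jp_j}{m+2},\qquad f_s=\phi_s-7-\kappa.$$
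Let $D_s$ consist of $+r$, $+g$, $+c_{s+2}$, $-c_s$, and the directions that increase an entry of $a_s$. It contains no two opposite directions. The dynamics are
$$\begin{aligned}(\dot y,\dot\omega)&=u,&&\|u\|\le1,\\ \dot p_j&=\ell_j(y)+\mu_j,&&\mu_j\in[-\epsilon,2],\\ \dot z_s&=f_s-9\sum_{d\in D_s}(d^\top u+\epsilon)+\nu_s,&&\nu_s\in[-\epsilon,W].\end{aligned}\tag{7}$$
Here $W$ is an integer with $|\dot z_s-\nu_s|\le W-1$ for all states and inputs, and $Z=2W(L+1)$. The constants can be absorbed into the ranges of $\mu_j$ and $\nu_s$. Then (7) is a linear system with $A^3=0$, an invertible input matrix, and a box of inputs.

The obstacle $[\pi_1]$ and the target $[\pi_2]$ are the following subsets of $X$:
$$[\pi_1]=\{\omega\le0\}\cap\bigcup_{C\in\mathcal C}\{p_j\ge L+1\text{ for all }j\in C\},$$
$$[\pi_2]=\text{closure of }\Big(\{\omega\ge L,\ r\le0\}\cup\bigcup_j\{p_j\ge H\}\Big)\setminus[\pi_1].$$
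The rest of $X$ is labeled $\pi_3$. We list all regions as unions of unit cubes, so the mandatory thresholds are the integers. The formula is
$$\Phi=\pi_0\wedge(\neg\pi_1\,\mathcal U\,\pi_2).\tag{8}$$

For a cell $q$, let $P(q)$ be the set of directions $+p_j$ such that $\ell_j>0$ somewhere on $q$. For a direction $d$ in the $y$ coordinates, let $\chi_s(d)$ be $1$ if $d\in D_s$, $-1$ if $-d\in D_s$, and $0$ otherwise.

**Proposition 2.** Let $q$ be a cell of any grid.

(i) Every exit set at $q$ contains $P(q)$.

(ii) If $f_s>0$ on $q$, every exit set at $q$ meets $D_s\cup\{+z_s\}$.

(iii) Let $\mathcal E_0$ be $\{d\}$ or $\{d,+\omega\}$, with $d$ a direction in the $y$ coordinates, and let $\chi_s=\chi_s(d)$. Alternatively, let $\mathcal E_0=\{+\omega\}$ and $\chi_s=0$. Suppose $f_s\le9\chi_s$ on $q$ for all $s$, and the required neighbors exist. Then for each $d^*\in\mathcal E_0$ there is a move with exit set $\mathcal E_0\cup P(q)$ whose weight is the width of $q$ along $d^*$.

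**Proof:** (i) If $+p_j\notin\mathcal E$, then (1) and $\mu_j\ge-\epsilon$ give $\ell_j\le0$ at all vertices of the facet $+p_j$. Since $\ell_j$ is affine and independent of $p_j$, it is nonpositive on $q$.

(ii) Suppose $\mathcal E$ misses $D_s\cup\{+z_s\}$, and take a vertex on all these facets. By (1), $d^\top u+\epsilon\le0$ there for each $d\in D_s$. Hence $\dot z_s\ge f_s-\epsilon>-\epsilon$, which contradicts (1).

(iii) At every vertex, use unit speed along each direction of $\mathcal E_0$. Set each other entry of $u$ to $-\epsilon$ on the upper facet of its coordinate and to $\epsilon$ on the lower facet. The sum in (7) is then at least $\chi_s$.

Give $\mu_j$ and $\nu_s$ their largest values on the lower facets of $p_j$ and $z_s$. The corresponding velocities are then at least $1\ge\epsilon$. Give them the value $-\epsilon$ on the upper facets. There $\dot z_s\le f_s-9\chi_s-\epsilon\le-\epsilon$, and $\dot p_j\le-\epsilon$ unless $+p_j\in P(q)$. Thus (1) and (2) hold, with $\sigma=\bar\sigma=1$. ∎

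## 5. Control Strategy

We first give a strategy on specific grids, and then show that no grid does better. Let $G_n$ have uniform spacing $n^{-3}$ along $\omega$, $n^{-2}$ along $r$, and $n^{-1}$ along the other axes. Let $q_n(x)$ be the cell of $G_n$ that contains $x$ when upper facets are omitted.

**Proposition 3.** For every $x\in\operatorname{int}[\pi_0]$,
$$\limsup_{n\to\infty}J_{G_n}(q_n(x))\le L-\omega+\tau(\xi).$$

**Proof:** We may assume $\tau(\xi)<\infty$. Fix $\bar r$ with $\tau(\xi)<\bar r<\beta+1$.

*A path in $I$.* By Prop. 1, there is a nonnegative run $(i_t,w_t)$, $0\le t\le t^*$, from $\iota(\xi,\bar r)$, such that $t^*\equiv2\pmod 6$ and the last three locations are $\Lambda$. Put $b_t=(i_t,w_t,(t+1)\delta_0)$. Choose $\delta_0>0$ so that $(t^*+1)\delta_0$ is smaller than $1$ and than all guard values $\gamma^\top w_t$ used in the run. Then $b_0$ covers $\iota(\xi,\bar r)$, each pair $(b_{t-1},b_t)$ satisfies (4), and all entries of $b_t$ lie in $[0,K)$.

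Starting from the $y$ part of $x$, follow this axis-parallel path:

1. Raise $r$ to $\bar r$.
2. For $t=0,\dots,t^*$, raise the entries of $a_t$ one by one until $a_t=b_t$. Then, if $t<t^*$, lower $c_t$ to the negative of its value.
3. Raise $g$ to $L$.

At the start of round $t$, we have $c_t,c_{t+1},c_{t+2}\in(4,5)$. The entries of $a_t$ are then nonpositive, since $a_t$ has its initial value if $t\le2$ and equals $-b_{t-3}$ otherwise. So they can indeed be raised to $b_t$. Condition (5) holds with $s=0$ in stage 1 and with $s=t$ in round $t$. In stage 3 the point is accepting. The path therefore lies in $I$.

We claim that on each closed segment of the path, with direction $d$,
$$\phi_s-6<9\chi_s(d)\quad\text{for all }s.\tag{9}$$
All clock values lie in $(-5,5)$, so (9) holds when $\chi_s=1$. When $\chi_s=0$, it suffices that one term of $\phi_s$ is below $-4$. When $\chi_s=-1$, two such terms suffice. There are three cases.

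- If $d$ is $+r$ or $+g$, every $\chi_s$ equals $1$.
- If $d$ raises an entry of $a_t$, then $\chi_t=1$, $\chi_{t+3}=-1$, and the others vanish. Here $c_{t+3},c_{t+4},c_{t+5}<-4$. Every $\phi_s$ with $s\ne t$ contains one of these terms, and $\phi_{t+3}$ contains all three.
- If $d=-c_t$, then $(\chi_t,\dots,\chi_{t+5})=(1,1,0,-1,-1,0)$. Here $c_{t+4},c_{t+5}<-4$. Both terms occur in $\phi_{t+3}$ and $\phi_{t+4}$, and one occurs in each of $\phi_{t+2}$ and $\phi_{t+5}$.

This proves (9). Note that $f_s\le\phi_s-6$ on $X$, because $\kappa\ge-1$.

With upper facets omitted, the path passes through a chain of $O(n^2)$ adjacent cells in the $y$ coordinates. By compactness, (6) and (9), the following hold for every cell of the chain when $n$ is large.

(a) If the chain leaves the cell in direction $d$, then $f_s\le9\chi_s(d)$ on the cell for all $s$, whatever the other coordinates.

(b) Every $C\in\mathcal C$ contains a $j$ with $\ell_j<0$ on the whole cell.

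*The strategy.* Call a cell *released* if it lies in one of the sets $\{g\ge L\}$, $\{\omega\ge L\}$, $\{p_j\ge L\}$. On a released cell, $\kappa\ge(L-m-1)/(m+2)>17$, so every $f_s\le-9$. The controller uses Prop. 2(iii) as follows.

| Current cell | $\mathcal E_0$ | $d^*$ | Weight |
|---|---|---|---|
| not released | $+\omega$ and the next direction of the chain | $+\omega$ | $n^{-3}$ |
| in $\{\omega\ge L,\ r\ge0\}$ | $-r$ | $-r$ | $n^{-2}$ |
| any other released cell | $+\omega$ | $+\omega$ | $n^{-3}$ |

The end of the chain is released, and release is permanent. At the first released cell, all $p_j\le L+1/n$. From then on, the $y$ part does not change until $\omega\ge L$. By (b), each $C$ contains an index $j$ for which $+p_j$ is not offered during that period. Hence the obstacle is never entered.

A play ends when it first leaves a target cell. Before that last step, $\omega\le L+n^{-3}$ and $p_j\le H+1/n$, so all required neighbors exist. Every step is of one of four kinds:

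- at most $(L-\omega)n^3+2$ steps in direction $+\omega$, each of weight $n^{-3}$, where $\omega$ is the initial value;
- at most $\bar rn^2+1$ steps in direction $-r$, each of weight $n^{-2}$;
- $O(n^2)$ steps along the chain, each of weight $n^{-3}$;
- $O(n)$ steps in directions $+p_j$, each of weight at most $n^{-2}$.

So every play ends, with total weight at most $L-\omega+\bar r+O(1/n)$. Let $n\to\infty$, and then let $\bar r$ decrease to $\tau(\xi)$. ∎

**Proposition 4.** Let $q\subseteq[\pi_0]$ be a cell of any grid $G$, and let $x\in\operatorname{int}q$. Then $J_G(q)\ge L-\omega+\tau(\xi)$.

**Proof:** We may assume that a winning strategy from $q$ exists. We fix one and construct a play in two phases. The adversary keeps a *marker* in the interior of the current cell, initially $x$. At each step it changes only the coordinate that was crossed, placing it at the midpoint of the new interval.

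*Cells stay in $I$.* Suppose the play has reached a cell $q'$ without any step along $\omega$ or a $p_j$. We claim that every interior point of $q'$ has $y\in I$.

Otherwise, by (6), there are an interior point and a set $C$ such that $\ell_j\ge0$ at that point for all $j\in C$. These functions are nonconstant, so each is positive somewhere on $q'$. By Prop. 2(i), the directions $+p_j$, $j\in C$, are offered as long as the $y$ part of the cell is unchanged. The adversary can thus move these coordinates one after another into $[L+1,L+2]$. It enters the obstacle before the target, which is impossible against a winning strategy.

*First phase.* This phase lasts until the marker is accepting. Call a register of the marker *sound* if $|\lambda|<1$, or if it covers a configuration reachable from $\iota(\xi,r')$ for some $r'\le r$. Raising $r$ preserves soundness. If $a$ is sound and $\mathrm{Step}(a,a')$ holds, then $a'$ is sound. This follows from the observation after (4), since (4) is impossible when $|\lambda|<1$.

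The adversary never steps along $\xi$, $\omega$ or a $p_j$ in this phase. It maintains an index $s$ such that
$$c_s,c_{s+1},c_{s+2}\ge0\text{ on the current cell, and }a_{s-1}\text{ is sound}.\tag{10}$$
Initially (10) holds with $s=0$, because $|\lambda_5|<1$.

Suppose (10) holds and the marker is not accepting. Every interior point that differs from the marker only in the clock lies in $I$ and is not accepting. It therefore satisfies (5) for some index, so $g<1$ and two of $|c_0|,|c_1|,|c_2|$ exceed $4$. Hence $\phi_s=|c_0|+|c_1|+|c_2|\ge8$ on the cell. Since $1$ is a threshold, $g\le1$ on the cell. Also $\omega,p_j\le0$ there, so $\kappa<1$. Thus $f_s>0$, and by Prop. 2(ii) the adversary can take a direction in $D_s\cup\{+z_s\}$.

This step leaves $a_{s-1}$ unchanged and does not lower $r$. It preserves (10) unless it lowers $c_s$ across the threshold $0$.

In that case the marker is still not accepting, and $c_{s+1},c_{s+2},c_{s+3}\ge0$ on the new cell. Moreover $-1<c_s<0$ at the marker. Among the six clock values, only $c_{s+1}$ and $c_{s+2}$ can exceed $4$. The marker lies in $I$, so it satisfies (5) with the index $s$, and $\mathrm{Step}(a_{s-1},a_s)$ holds. Hence $a_s$ is sound, and (10) holds with $s+1$.

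No target cell is visited in this phase. Since the strategy wins, the marker must become accepting. The sound register $a_{s-1}$ then has $|\lambda_{s-1}|>\Lambda-\frac12$, so it covers a reachable configuration in location $\Lambda$. By Prop. 1, the marker has $r>\tau(\xi)$. In particular, $\tau(\xi)\le\beta$.

*Second phase.* The adversary now always takes the timing direction. By (3) and (7), a step along $\omega$ or $r$ costs at least the width of the interval it leaves. A step along $p_j$ costs at least a third of that width, because $|\dot p_j|\le3$.

If the play reaches $\{p_j\ge H\}$, it leaves upward every $p_j$ interval between $0$ and $H$. It then costs at least $H/3=L+\beta+1\ge L-\omega+\tau(\xi)$.

Otherwise it reaches $\{\omega\ge L,\ r\le0\}$. It leaves upward every $\omega$ interval from the initial one up to $L$. It leaves downward every $r$ interval from that of the marker down to $0$. These are distinct steps, with total weight at least $L-\omega+\tau(\xi)$. ∎

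**Theorem 1.** Let $k,\beta$ be positive integers, let $\epsilon\in[0,1]$ be rational, and let $\tau:(0,1)^k\to[0,\beta]\cup\{\infty\}$ be upper semicomputable. There is an instance with robustness parameter $\epsilon$, linear dynamics, a box of inputs, and formula (8), in which $[\pi_0]$ is a unit cube and, for all $x\in\operatorname{int}[\pi_0]$,
$$T_{\min}(x)=L-\omega,\qquad T^*(x)=T_{\min}(x)+\tau(\xi).$$
Here $L$ is an integer, $\xi$ consists of the first $k$ coordinates of $x$, and $\omega$ is another coordinate. From each such $x$, a constant input is time optimal.

**Proof:** Take the instance of Sec. 4. Reaching $\{\omega\ge L\}$ takes time at least $L-\omega$. Reaching $\{p_j\ge H\}$ takes at least $H/3>L-\omega$.

Now apply the constant input with $\dot y=0$, $\dot\omega=1$, $\mu_j=\max(0,-\ell_j(y))$ and $\nu_s=W$. It gives $0\le\dot p_j\le1$ and $0\le\dot z_s\le2W$. For $L+1$ units of time, the trajectory stays in $X$ and avoids the obstacle. Since $r<0$, it enters the target at time $L-\omega$. This proves the formula for $T_{\min}$.

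Prop. 4 gives the lower bound on $T^*$. No coordinate of $x$ is an integer, so $x$ is interior to $q_n(x)$ for all large primes $n$. Prop. 3 then gives the upper bound. ∎

## 6. Refinement

We now show that the computability hypothesis of Thm. 1 is necessary, and determine the possible optimal volumes.

**Proposition 5.** For every instance, $T^*$ is upper semicomputable, and $V^*(T)$ is lower semicomputable for rational $T$.

**Proof:** Define a *scheme* to consist of:

- the number of thresholds on each axis, and the positions of the mandatory ones among them;
- a set of initial cells, and a table assigning $(\mathcal E,d^*)$ to pairs of a cell and a state of $\mathcal A$, under which all plays from the initial cells end;
- positive rationals $\Delta',\sigma',\bar\sigma'$ for each entry of the table.

Schemes are finite objects and can be enumerated. The *nominal cost* of a scheme is the largest total weight of its plays when (3) is evaluated at the primed numbers. It is a computable real.

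A scheme is *realized* by thresholds and vertex inputs that make every entry a move with $\Delta\le\Delta'$, $\sigma\ge\sigma'$ and $\bar\sigma\ge\bar\sigma'$. The nominal cost then bounds $J_G$ on the initial cells. Conversely, by continuity of (3), an optimal strategy on any grid realizes schemes whose nominal costs are arbitrarily close to its true cost.

Realizability is a first-order statement about the reals, so it is decidable. It remains so if we also require that an initial cell contain a given rational box, or that the initial cells have total volume above a given rational. We can therefore enumerate rational boxes whose union is $\{(x,t):t>T^*(x)\}$, and also the rationals below $V^*(T)$. ∎

**Corollary 1.** A number $\alpha\in[0,1]$ equals $V^*(T)$ for some instance and rational deadline $T$ if and only if it is lower semicomputable. Linear systems with formula (8) suffice.

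**Proof:** Necessity is Prop. 5. Conversely, apply Thm. 1 with $k=1$, $\tau=0$ on $(0,\alpha)$, and $\tau=\infty$ elsewhere. Put $T=L+1$. The set $\{T^*<T\}$ is the part of $\operatorname{int}[\pi_0]$ where $\xi<\alpha$, and has volume $\alpha$.

Every $\mathbb X_0(G,T)$ lies in this set up to cell boundaries, so $V^*(T)\le\alpha$. By Prop. 3, each point of the set lies in $\mathbb X_0(G_n,T)$ for all large $n$. Fatou's lemma gives $V^*(T)\ge\alpha$. ∎

Our strategies satisfy some of the inequalities (1) with no room to spare. The next result shows that, with a fixed amount of room, a bounded number of thresholds suffices for a finite cost. A move has *slack* $\eta>0$ if (1) holds with $\epsilon+\eta$ in place of $\epsilon$, and the speeds in (2) exceed $\eta$.

**Proposition 6.** Consider any instance. Let $\Gamma>0$ be a Lipschitz constant of $h$ on $X$, and let $R$ be the longest edge of $X$. Every grid $G$ has a subgrid $G'$, with at most $2\lceil\Gamma R/\eta\rceil+2$ non-mandatory thresholds per axis, that has the following property. If a cell of $G$ has a winning strategy whose moves have slack $\eta$, then the cell of $G'$ containing it has finite cost.

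**Proof:** Cover each axis by $\lceil\Gamma R/\eta\rceil$ closed windows of length at most $\eta/\Gamma$. Keep the mandatory thresholds, the first and last threshold in each window, and the two thresholds adjacent to the ends of the axis. Each interval of $G'$ is then an interval of $G$ or lies in a window.

If $q\subseteq Q$ are cells of $G$ and $G'$, their corresponding vertices are within $\eta/\Gamma$ of each other. Also, $Q+d$ exists whenever $q+d$ does. So a move at $q$ with slack $\eta$ gives a move at $Q$, with the same exit set and vertex inputs.

Since $\Phi$ has no next operator and $\mathcal A$ is minimal, reading a letter twice has the same effect as reading it once. Let $\theta$ be the state of $\mathcal A$ after it reads the label of $Q$. Let $\rho(Q,\theta)$ be the least number of moves with slack $\eta$ in which the controller can force acceptance from some cell $q\subseteq Q$, given that $\mathcal A$ is in state $\theta$ on leaving $q$. By hypothesis, $\rho$ is initially finite.

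At $Q$, play the first move of a minimizing cell $q$. If $\theta$ is accepting, the play ends. Otherwise, minimality implies that no successor $q+d$ lies in $Q$. Hence $q+d\subseteq Q+d$ for every $d\in\mathcal E$, and $\rho$ decreases. ∎

**Remark 2.** Prop. 6 is in the spirit of robust completeness (Liu, 2017), but it compares two grids rather than a grid and the system. It preserves finiteness of the cost. We do not claim that it preserves a deadline.

## 7. Case Study

Take $k=1$ and $\epsilon=0.2$, the value used in the case study of Aydin Gol and Belta (2012). Let $\tau=0$ on the interval $(2^{-e-1},2^{-e})$ whenever the $e$th Turing machine halts on empty input, and let $\tau=2$ elsewhere. This function is upper semicomputable. Apply Thm. 1 and set $T=L+1$.

Let $x_e$ be the center of $[\pi_0]$ with $\xi$ replaced by $3\cdot2^{-e-2}$. A constant input completes the task from $x_e$ in time $L+\frac12$. If machine $e$ halts, then $T^*(x_e)=L+\frac12<T$. If it does not, Prop. 4 shows that every cell containing $x_e$ costs at least $L+2$. We obtain the following.

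**Corollary 2.** There is one linear instance, with one deadline $T$, for which it is undecidable whether a given rational point of $\operatorname{int}[\pi_0]$ lies in $\mathbb X_0(G,T)$ for some grid $G$. From every such point, a constant input meets the deadline.

Now replace the value $2$ of $\tau$ by $\infty$. If machine $e$ halts, some grid still certifies $x_e$. If it does not, no cell containing $x_e$ has finite cost. For a given number of thresholds, the existence of such a cell with finite cost is decidable, as in Prop. 5. Hence no computable function of $e$ bounds the number of thresholds needed when certification is possible. In particular, no minimum edge length computed from the instance and the initial state can make a refinement procedure find a certifying grid whenever one exists.

## 8. Conclusion

We studied the best time that a rectangular facet abstraction can certify when its grid is unrestricted. This time is always upper semicomputable. Already for linear systems, its excess over the true minimum time can be any upper semicomputable function of $k$ of the coordinates, with values in $[0,\beta]\cup\{\infty\}$. The construction uses high dimension, sets of exit facets, and an exact value of the robustness parameter. It leaves open the planar case, the variant with single exit facets, and whether the best certified time can be approximated when slack is allowed.
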